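# Boosting over a structured feature space for the price of one search

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm can speed up AdaBoost by choosing, in each iteration, one subset of the base classifiers to search. We determine how many such searches are needed when the subsets are indexed by a metric space and depend on the index in a Lipschitz way. Let $n$ be the sample size and $\rho$ the edge guaranteed for the whole base class. In dimension $D>1$, one exhaustive search visits about $\rho^{-D}$ subsets, and AdaBoost repeats it about $\rho^{-2}\log n$ times. We prove that the sum of these two numbers, rather than their product, is sufficient and necessary. For an arbitrary metric space we give upper and lower bounds in terms of covering numbers. On large samples they match up to logarithmic factors and a constant rescaling of $\rho$. All the upper bounds use one bandit algorithm, which only needs to draw random subsets and is told neither the metric nor $\rho$. We also prove that deterministic selection rules cannot achieve these bounds.

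## 1. Introduction

Most of the training time of AdaBoost (Freund & Schapire, 1997) is spent looking for base classifiers. If every weighting of the $n$ examples admits a base classifier with edge $\rho$, then about $Q=2\ln n/\rho^2$ iterations give zero training error, but each iteration scans all the features. This is expensive when the features form a large parametric family, such as the Haar filters of (Viola & Jones, 2004).

LazyBoost (Escudero et al., 2000) scans only a random part of the features. Lu & Mazumder (2020) analyze such subsampling for gradient boosting. Busa-Fekete & Kégl (2009; 2010) let a multi-armed bandit choose which of $M$ subsets of the base class to search. Their second paper proves that an adversarial bandit yields a boosting algorithm, provided that one subset is a weak learner by itself. The bound is at least of order $M^2/\rho^8$. That paper closes by asking about huge feature spaces with a known structure, and suggests tree-search bandits (Coquelin & Munos, 2007).

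Existing tools leave a polynomial gap on this question. In a $D$-dimensional feature space, one exhaustive search at resolution $\rho$ visits about $\rho^{-D}$ subsets. Lipschitz bandits need about $\rho^{-D-2}$ rounds to reach average regret $\rho$ (Kleinberg et al., 2008). Boosting is also dual to minimizing a maximum of convex functions. For a Lipschitz family of such functions and accuracy $\rho$, Gladin et al. (2026) use $\tilde O(\rho^{-D-2})$ evaluations. For $M$ unrelated functions on a Euclidean ball, $\tilde\Theta(M\rho^{-2/3}+\rho^{-2})$ evaluations are optimal (Carmon et al., 2021; Asi et al., 2021). On a net, this rate amounts to $\rho^{-2/3}$ exhaustive searches.

We show that for $D>1$ the entire run of AdaBoost needs only $O(Q+\rho^{-D})$ subset searches, under the ordinary weak-learning condition. The second term is already needed to find a single classifier with a positive edge. For a general metric space with covering numbers $N(\delta)$, the optimal number of searches is governed by

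$$S(\rho)=\frac{L}{\rho^2}+\sup_{\rho\le\delta\le2}N(\delta)\,\psi(\delta/\rho),\qquad \psi(x)=\min\{x,(Lx^2)^{1/3}\},\quad L=2\ln n. \tag{1}$$

Section 2 describes the model and the weight updates. Section 3 presents the bandit algorithm and its weak-to-strong-learning theorem. Section 4 proves the lower bounds and compares them with the upper bound.

## 2. Boosting with subset searches

We identify a classifier with the vector $h\in[-1,1]^n$ of its predictions multiplied by the labels. A *weighting* $w$ is a probability vector on the examples, and $\langle w,h\rangle$ is the *edge* of $h$. A *vote* is a linear combination of classifiers. It is *consistent* if all its coordinates are positive. AdaBoost.MH fits this notation if example–label pairs are counted as examples. Throughout, $n\ge2$, $L=2\ln n$ and $Q=L/\rho^2$.

### 2.1. Structured base classes

Let $(\mathcal J,d)$ be a finite metric space, whose points we call *arms*. Its cardinality will play no role. Write $B(j,\delta)$ for a closed ball and $N(\delta)$ for the least number of such balls that cover $\mathcal J$. An *instance* is a family of finite nonempty sets $\mathcal H_j\subset[-1,1]^n$, $j\in\mathcal J$, with union $\mathcal H$, such that:

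- **(A1)** $\mathcal H_j=-\mathcal H_j$ for every $j$.
- **(A2)** For all $j,j'$ and $a\in\mathcal H_j$ there is $b\in\mathcal H_{j'}$ with $\|a-b\|_\infty\le d(j,j')$.
- **(A3)** For every weighting $w$ there is $a\in\mathcal H$ with $\langle w,a\rangle\ge\rho$.

When all distances equal 2, (A2) is vacuous and the subsets are unstructured.

A *call* $\mathrm{Base}(j,w)$ returns some $h\in[-1,1]^n$ whose edge is at least $\gamma_j(w)=\max_{a\in\mathcal H_j}\langle w,a\rangle$. A *booster* accesses the instance only through calls and must output a consistent vote over the returned classifiers. Let $T^*(\rho)$ be the least worst-case expected number of calls of a randomized booster that knows $(\mathcal J,d)$, $n$ and $\rho$.

For example, suppose that the feature values satisfy $|x_i^{(j)}-x_i^{(j')}|\le d(j,j')$. Haar filters on bounded images have this property, with $d$ proportional to the distance between the coordinates of their rectangles. Let $\mathcal H_j$ consist of the ramps $\pm\operatorname{clip}_{[-1,1]}(x^{(j)}-u)$, with $u$ in a common grid. Then (A1) and (A2) hold. A ramp is an average of decision stumps on the same feature, so the usual stump learner is a valid $\mathrm{Base}$.

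### 2.2. Updating the weights

Fix a target margin $\theta\ge0$. The choice $\theta=0$ asks only for consistency. The *reward* of a call that returns $h$ is

$$r=\max\{0,\langle w,h\rangle-\theta\}.$$

We start from the uniform weighting and use one of two known updates.

The *stagewise* update is AdaBoost with a target margin (Rätsch & Warmuth, 2005), here with coefficient $r$. It keeps $f=\sum_t r_th_t$, sets $w_i\propto e^{-f_i}$, and halts when $\min_i f_i>\theta\sum_t r_t$.

The *totally corrective* update (Kivinen & Warmuth, 1999; Warmuth et al., 2006) takes the weighting of maximum entropy under which every classifier returned so far has edge at most $\theta$. It halts when no such weighting exists. By the minimax theorem, some convex combination of the returned classifiers then exceeds $\theta$ in every coordinate.

**Lemma 1.** *(a) With either update, the squared rewards of a run sum to at most $2L$.*

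*(b) With the totally corrective update, every subsequence $w^1,w^2,\dots$ of the weightings of a run satisfies $\sum_i\|w^{i+1}-w^i\|_1^2\le L$.*

*Proof.* The feasible sets of the totally corrective update are convex and decreasing. The Pythagorean inequality for relative entropy (Csiszár, 1975) and Pinsker's inequality therefore give

$$\mathrm{Ent}(w^i)-\mathrm{Ent}(w^{i+1})\ge \mathrm{KL}(w^{i+1}\|w^i)\ge\tfrac12\|w^{i+1}-w^i\|_1^2 .$$

Summing proves (b). A call that changes $w$ to $w'$ has $r\le\|w-w'\|_1$, so the calls that do not halt the run satisfy $\sum r_t^2\le L$.

For the stagewise update, consider $\ln\sum_i\exp(\theta\sum_tr_t-f_i)$. It starts at $\ln n$ and is nonnegative until the run halts. By Hoeffding's lemma, each call lowers it by at least $r^2/2$. This gives the same bound. In both cases the last call adds at most $1\le L$. □

For binary classifiers and $\theta=0$, the usual AdaBoost coefficient lowers the potential at least as much, so it can be used instead.

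## 3. Searching the feature space with a bandit

Section 3.1 describes the bandit algorithm and the two properties of it that we need. Section 3.2 contains the main theorem.

### 3.1. The bandit algorithm

The algorithm Watch (Figure 1) draws fresh arms from a distribution $\nu$, as LazyBoost does. An arm that pays a reward receives *watchers*, which return to it at random times. A watcher slows down gradually and doubles its rate after each success. This rule resembles an unnormalized log-barrier update (Foster et al., 2016).

```
Watch(ν, θ)
1  for Λ ← 1, 2, 4, ...                                 ▷ one epoch
2     discard all watchers
3     while a clock runs from time 0 to time 1
4        at rate Λ:                                     ▷ explore
5           draw j from ν;  r ← Pull(j)
6           for each power of two ε with √(L/Λ) ≤ ε ≤ r
7              create a watcher (j, ε) with delay x ← 1
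8        the delay x of each watcher (j, ε) grows at unit speed, and
9        at rate Λε²/(Lx):                              ▷ exploit
10          r ← Pull(j);  if r ≥ ε then x ← x/2         ▷ a hit
```

*Figure 1.* The Watch algorithm. Pull$(j)$ calls $\mathrm{Base}(j,w)$, updates $w$ as in Section 2.2, and returns the reward. It ends the whole run if the update halts. The weights carry over between epochs. Rates are intensities of random events, and powers of two include negative powers.

The clock only serves to order the calls. A watcher with delay $x$ stays silent for a further time $u$ with probability $(x/(x+u))^{\Lambda\varepsilon^2/L}$, so an epoch can be simulated with a priority queue. Lemma 1(a) bounds the numbers of watchers and hits in an epoch, so the rates are bounded.

Fix an epoch and condition on everything before it. Let $\sigma\le1$ be the time at which the epoch or the run ends, and let $w_t$ be the weighting at time $t<\sigma$. Call a set $A\subseteq\mathcal J$ *$\varepsilon$-hot* at time $t$ if $\gamma_j(w_t)\ge\theta+\varepsilon$ for all $j\in A$.

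**Lemma 2.** *(a) The expected number of calls in the epoch is at most $3\Lambda$.*

*(b) Let $s$ be a stopping time, $A$ a set determined by time $s$, and $\varepsilon$ a power of two. Given the history up to $s$, the expected amount of time in $[s,\sigma)$ during which $A$ is $\varepsilon$-hot is at most*

$$\frac1\Lambda\left(\frac1{\nu(A)}+\frac{4L}{\varepsilon^2}\right).$$

*Proof.* We use the fact that an expected number of events equals their expected integrated rate.

(a) Exploration contributes at most $\Lambda$. For a watcher with $m$ hits, $\ln x$ starts at $0$, grows at rate $1/x$, drops $m$ times by $\ln 2$, and never exceeds $\ln2$. Hence $\int dt/x\le(1+m)\ln2$.

An exploring call with reward $r$ creates watchers with $\sum\varepsilon^2\le\frac43r^2$, and a hit has $\varepsilon^2\le r^2$. By Lemma 1(a), the sum of $\varepsilon^2(1+m)$ over all watchers is at most $\frac83L$. Their total integrated rate is thus at most $\frac83\Lambda\ln2<2\Lambda$.

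(b) If $\varepsilon<\sqrt{L/\Lambda}$, the bound exceeds 1 and there is nothing to prove. Otherwise, consider the first exploring call after $s$ that falls in $A$ while $A$ is hot. Such calls occur at rate $\Lambda\nu(A)$ during hot time. So the expected hot time before this call, or before $\sigma$ if there is none, is at most $1/(\Lambda\nu(A))$.

The call creates a watcher $(j,\varepsilon)$ with $j\in A$. Whenever $A$ is hot afterwards, its delay drops by $x/2$ at rate $\Lambda\varepsilon^2/(Lx)$. The expected sum of its drops is therefore at least $\Lambda\varepsilon^2/(2L)$ times the expected remaining hot time. The delay starts at 1, gains at most 1, and stays positive, so the drops sum to at most 2. The expected remaining hot time is at most $4L/(\Lambda\varepsilon^2)$. □

### 3.2. A weak-to-strong-learning result

Let $V(\delta)=\min_j\nu(B(j,\delta))$.

**Theorem 1.** *Assume (A1)–(A3), and let $0\le\theta\le\rho/12$. With the totally corrective update, Watch finds a convex combination of returned classifiers that exceeds $\theta$ on every example. Its expected number of calls is at most*

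$$C\left(Q+\int_{\rho/24}^{2}\frac{\psi(\delta/\rho)}{V(\delta)}\,\frac{d\delta}{\delta}\right), \tag{2}$$

*where $C$ is an absolute constant. With the stagewise update, the same holds with $\psi(x)$ replaced by $x$.*

The proof is a chaining argument in the sense of (Dudley, 1967). A classifier with a large edge makes a large ball hot, so by Lemma 2 it cannot keep that edge for long. The exponent $2/3$ in $\psi$ comes from a second effect. Totally corrective weights move little, and as a result nearby classifiers have, most of the time, much closer edges than (A2) guarantees.

*Proof.* Consider the totally corrective update first.

*Scales.* Let $\varepsilon_0$ be the power of two in $(\rho/12,\rho/6]$, and put

$$\varepsilon_k=8^k\varepsilon_0,\qquad \delta_k=\max\left\{\varepsilon_k,\sqrt{\varepsilon_k^3/(\rho L)}\right\},\qquad U_k=\frac1{V(\delta_k)}+\frac{4L}{\varepsilon_k^2}.$$

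Then $\psi(\delta_k/\rho)=\varepsilon_k/\rho$ and $\delta_{k+1}\ge8\delta_k$. Let $K$ be the least index with $\delta_K\ge2$.

Call $w$ *$k$-regular* if

$$\langle w,a-b\rangle\le\varepsilon_k\quad\text{for all }a,b\in\mathcal H\text{ with }\|a-b\|_\infty\le\delta_k .$$

If $\delta_k=\varepsilon_k$, every weighting is $k$-regular. This is the case for $k=0$.

Suppose that $w_t$ is $k$-regular and that $a\in\mathcal H_j$ has edge at least $3\varepsilon_k$. By (A2), every $j'\in B(j,\delta_k)$ has $\gamma_{j'}(w_t)\ge2\varepsilon_k\ge\theta+\varepsilon_k$, so this ball is $\varepsilon_k$-hot. Lemma 2(b) now gives, for every stopping time $s\le\sigma$ and every $a\in\mathcal H$ determined by time $s$,

$$\mathbb E\int_s^\sigma\mathbb I\{w_t\text{ is $k$-regular and }\langle w_t,a\rangle\ge3\varepsilon_k\}\,dt\le\frac{U_k}{\Lambda}. \tag{3}$$

We use (3) to bound $\mathbb E\sigma$. Call a time $t<\sigma$ *regular* if $w_t$ is $k$-regular for all $k\le K$.

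*Regular times.* Let $R$ be the expected amount of regular time. If $R>0$, apply (A3) to the weighting $R^{-1}\,\mathbb E\int_{\text{regular}}w_t\,dt$. We obtain one fixed $a\in\mathcal H$ with

$$\rho R\le\mathbb E\int_{\text{regular}}\langle w_t,a\rangle\,dt .$$

At a regular time, $K$-regularity applied to the pair $a,-a$ gives $\langle w_t,a\rangle\le\varepsilon_K/2$. Consequently

$$\langle w_t,a\rangle\le3\varepsilon_0+\sum_{k<K}24\,\varepsilon_k\,\mathbb I\{\langle w_t,a\rangle\ge3\varepsilon_k\}.$$

Integrating, and using (3) and $3\varepsilon_0\le\rho/2$, we get

$$R\le\frac{48}{\Lambda}\sum_{k<K}\frac{\varepsilon_k}{\rho}\,U_k. \tag{4}$$

*Irregular times.* At any other time there is a $k<K$ such that $w_t$ is $k$-regular but not $(k+1)$-regular. Fix $k$. Such times exist only if $\delta_{k+1}>\varepsilon_{k+1}$, in which case

$$\delta_{k+1}^2=\frac{512\,\varepsilon_k^3}{\rho L}\qquad\text{and}\qquad 8\varepsilon_k>\rho .$$

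We cover these times by disjoint *episodes*. An episode starts whenever none is running and $w_t$ is not $(k+1)$-regular. At its start we select $a,b\in\mathcal H$ with $\|a-b\|_\infty\le\delta_{k+1}$ and $\langle w_t,a-b\rangle>8\varepsilon_k$. It ends when $\langle w_t,a-b\rangle<6\varepsilon_k$, or at time $\sigma$.

Throughout an episode, $a$ or $-b$ has edge at least $3\varepsilon_k$. Both belong to $\mathcal H$ by (A1). By (3), each episode contains an expected amount of $k$-regular time of at most $2U_k/\Lambda$.

If an episode ends before $\sigma$, the weightings at its start and end are at $\ell_1$-distance at least $2\varepsilon_k/\delta_{k+1}$. By Lemma 1(b), the number of episodes is always at most

$$1+\frac{L\delta_{k+1}^2}{4\varepsilon_k^2}=1+\frac{128\,\varepsilon_k}{\rho}\le\frac{136\,\varepsilon_k}{\rho}.$$

Summing over episodes and over $k$, and adding (4), we obtain

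$$\mathbb E\sigma\le\frac{\Gamma}{\Lambda},\qquad\text{where}\quad \Gamma=320\sum_{k<K}\frac{\varepsilon_k}{\rho}\,U_k .$$

*Counting the calls.* If the run does not halt during the epoch, then $\sigma=1$. This has conditional probability at most $\Gamma/\Lambda$.

Consider the epoch with $4\Gamma\le\Lambda<8\Gamma$. By Lemma 2(a), it and its predecessors make at most $48\Gamma$ calls in expectation. The $i$th epoch after it is reached with probability at most $4^{-i}$, and then makes at most $24\Gamma\cdot2^i$ calls in expectation. The total is at most $72\Gamma$.

Finally,

$$\frac{\Gamma}{320}=\sum_{k<K}\frac{\psi(\delta_k/\rho)}{V(\delta_k)}+\sum_{k<K}\frac{4L}{\rho\,\varepsilon_k}.$$

The second sum is $O(Q)$. The $k$th term of the first is at most a constant times the integral in (2) taken over $[\delta_k/2,\delta_k]$. These intervals are disjoint and lie in $[\rho/24,2]$. This proves (2).

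For the stagewise update, take $\delta_k=\varepsilon_k$ for all $k$. Every time is then regular, so Lemma 1(b) is not needed, and the same calculation applies with $\psi(x)=x$. □

**Remark 1** With $\theta=0$, the algorithm depends only on $\nu$ and $n$. Bound (2) therefore holds simultaneously for every metric and every $\rho$ that the instance satisfies. Munos (2011) obtained a similar independence from the metric for the optimization of one fixed function.

**Remark 2** No single subset has to be a weak learner. Condition (A3) is used once per epoch, for the average weighting, and this supplies the fixed classifier against which the bandit competes.

**Remark 3** With $\theta=\rho/12$, the output has margin $\Omega(\rho)$. By Hoeffding's inequality, a random sample of $O(Q)$ of its terms is still a consistent vote with high probability. The final classifier can thus have the same order of size as that of full AdaBoost.

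## 4. Lower bounds

In this section $n$ exceeds an absolute constant, $n^{-1/5}\le\rho\le1/8$, and $c>0$ denotes an absolute constant. The bounds hold even when $\mathrm{Base}(j,w)$ returns an exact maximizer in $\mathcal H_j$. The booster may use arbitrary weightings, arbitrary real coefficients and unlimited computation.

**Theorem 2.** *For every metric space and every $\delta\in[\rho,1]$,*

$$T^*(\rho)\ge c\left(Q+N(2\rho)+\min\{n^{1/3},\,N(2\delta)\,\psi(\delta/\rho)\}\right).$$

**Theorem 3.** *For every metric space and every $\delta\in[3\rho,1]$, every deterministic booster makes at least*

$$c\min\{n^{1/3},\,N(2\delta)\,L\delta/\rho\}$$

*calls on some instance.*

### 4.1. Two tools

A *flat instance with edge $\gamma$* is a family $\mathcal G_1,\dots,\mathcal G_M$ that satisfies (A1), and (A3) with $\gamma$ in place of $\rho$.

**Lemma 3.** *Let $\rho\le\delta\le1$ and $M\le N(2\delta)$. A booster for $(\mathcal J,d)$ and $\rho$ yields a booster for flat instances with $M$ arms and edge $\rho/\delta$ that makes no more calls. The reduction preserves determinism.*

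*Proof.* A maximal set with pairwise distances above $2\delta$ is a $2\delta$-cover, so it contains $M$ points $z_1,\dots,z_M$. If $d(j,z_i)<\delta$, put $\lambda(j)=\delta-d(j,z_i)$ and $\mathcal H_j=\lambda(j)\mathcal G_i$. For all other $j$, put $\lambda(j)=0$ and $\mathcal H_j=\{0\}$.

Conditions (A1) and (A3) are immediate. If $j$ and $j'$ are attached to the same $z_i$, then $|\lambda(j)-\lambda(j')|\le d(j,j')$. Otherwise $\lambda(j)+\lambda(j')\le d(j,j')$. Either inequality gives (A2). Each call is simulated by at most one call to the flat instance. □

The next lemma is a form of the classical bound on the size of a vote (Freund, 1995; Klein & Young, 2015).

**Lemma 4.** *Let $\xi_1,\dots,\xi_J$ be independent and uniform in $\{\pm1\}^n$, with $J\le\sqrt n$. Let $0<\beta\le1/2$ and $K\beta^2\le(\ln n)/10$. With probability $1-o(1)$, every linear combination of at most $K$ of the vectors $\xi_r-\beta\mathbf 1$ has at least $n^{0.9}/200$ nonpositive coordinates.*

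*Proof.* Fix a nonzero combination $f=\sum_r\alpha_r(z_r-\beta)$ of at most $K$ signs $z_r$. Let $P$ be the uniform law of these signs, and $P'$ the product law with means $\beta$.

Under $P'$, each $z_r-\beta$ is centered, is at most $3/2$ in absolute value, and has variance at least $3/4$. Its fourth moment is therefore at most three times its squared variance, and so $\mathbb E'f^4\le3(\mathbb E'f^2)^2$. Hölder's inequality gives $(\mathbb E'|f|)^2\ge\mathbb E'f^2/3$. Since $f$ is centered, $\frac12\mathbb E'|f|\le(\mathbb E'f^2\cdot P'(f\le0))^{1/2}$. Hence $P'(f\le0)\ge1/12$. By Cauchy–Schwarz,

$$P'(f\le0)^2\le(1+\beta^2)^K\,P(f\le0),$$

so $P(f\le0)\ge n^{-0.1}/144$.

The events $\{f\le0\}$ are halfspaces in $\mathbb R^J$. By the Vapnik–Chervonenkis inequality, with probability $1-o(1)$ their frequencies among the $n$ examples are all within $O(\sqrt{J\ln n/n})=o(n^{-0.1})$ of their probabilities. □

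### 4.2. Randomized boosters

*Proof of Theorem 2.* It suffices to prove each term separately.

*The first term.* Take $\beta=4\rho$ and $J=\lceil\ln n/\rho^2\rceil$. Let every $\mathcal H_j$ consist of the vectors $\pm(\beta\mathbf 1-\xi_r)/2$, $r\le J$. By Hoeffding's inequality, with probability at least $1-1/n$ the average of the vectors $(\beta\mathbf 1-\xi_r)/2$ is at least $\rho$ in every coordinate. This gives (A3). By Lemma 4, with probability $1-o(1)$ every consistent vote needs more than $\lfloor\ln n/(160\rho^2)\rfloor$ of these vectors. Each of them takes a call.

*The second term.* Give a uniformly random one of $M$ arms the class $\{\pm\mathbf 1\}$, and give the others $\{0\}$. This flat instance has edge 1 and requires at least $M/2$ calls in expectation. Apply Lemma 3 with $\delta=\rho$.

*The third term.* We construct a flat instance with $M=N(2\delta)$ and $\gamma=\rho/\delta$. As in (Carmon et al., 2021), the links of a chain are placed on random arms. Later links are concealed by a wall, an idea used in (Bubeck et al., 2019).

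Let $K=\lfloor\psi(1/\gamma)/5\rfloor$. If $K=0$, the second term already covers the claim. Otherwise put $\beta=2K\gamma$. Then $\beta\le1/2$, $K\le\sqrt n$ and $K\beta^2\le4L/125\le(\ln n)/10$.

Draw $\xi_1,\dots,\xi_{K-1}$ as in Lemma 4, set $\xi_0=\beta\mathbf 1$ and $\xi_K=0$, and define

$$a_s=(\xi_{s-1}-\xi_s)/2,\qquad s=1,\dots,K.$$

The average of the $a_s$ is $\gamma\mathbf 1$. Let $W$ be the set of vectors in $\{-1,0,1\}^n$ with at most $m=\lceil n^{0.55}\rceil$ nonzero entries. Draw independent uniform arms $j_1,\dots,j_K$, and let

$$\mathcal G_j=W\cup\{\pm a_s:j_s=j\}.$$

The base learner returns the first maximizer in a fixed order that begins with $W$.

Fix the booster's random bits, and consider its first $T=\lfloor\min\{n^{1/3},MK/8\}\rfloor$ calls. We compare them with a simulated run divided into stages $1,\dots,K$. Stage $s$ ends with its first call to arm $j_s$. Calls in stage $s$ are answered as if the vectors $\pm a_r$ with $r>s$ were absent. The simulation stops after stage $K$.

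First we show that the simulated answers are the true ones with probability $1-o(1)$. Whether call $t$ occurs in stage $s$, and its weighting $w$ if it does, are determined by $j_1,\dots,j_K$ and $\xi_1,\dots,\xi_{s-1}$. Given these, each $a_r$ with $r>s$ has independent centered entries in $[-1,1]$.

Order the examples by decreasing weight. By Hoeffding's inequality, all prefix sums of $a_r$ in this order are at most $m$ in absolute value, except with probability $2ne^{-m^2/(2n)}$. The $l$th prefix sum is then at most $\min\{l,m\}$ in absolute value. Summation by parts bounds $|\langle w,a_r\rangle|$ by the sum of the $m$ largest weights, which is the edge of a member of $W$. So $\pm a_r$ would not be returned. A union bound over $t,s,r$ proves the claim.

Next, in the simulated run, nothing before stage $s$ depends on $j_s$. Within that stage, the sequence of arms tried until $j_s$ is found does not depend on $j_s$ either. So the stage is completed within $M/2$ calls with conditional probability at most $1/2$. Completing all stages within $T$ calls requires at least $3K/4$ such short stages. By Markov's inequality, this has probability at most $2/3$.

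With probability at least $1/3-o(1)$, therefore, the first $T$ answers lie in $W\cup\{\pm a_1,\dots,\pm a_{K-1}\}$. The answers from $W$ vanish outside a set of at most $Tm=o(n^{0.9})$ examples. The others lie in the span of the vectors $\xi_r-\beta\mathbf 1$, $1\le r<K$. On the event of Lemma 4, no vote over these answers is consistent. The booster thus makes more than $T$ calls with probability at least $1/4$. Averaging over its random bits and applying Lemma 3 finishes the proof. □

### 4.3. Deterministic boosters

Following (Woodworth & Srebro, 2016), the adversary works in stages and favors the arms that were not called. It splits sets of examples by the vertex argument of (Beck & Fiala, 1981).

*Proof of Theorem 3.* If $N(2\delta)=1$, the claim follows from $T^*(\rho)\ge cQ$. Otherwise, by Lemma 3, it suffices to treat flat instances with $M=2\lfloor N(2\delta)/2\rfloor$ arms and edge $\gamma=\rho/\delta\le1/3$. Put $k=\lfloor1/(3\gamma)\rfloor$ and $\ell=\lfloor\frac18\log_2n\rfloor$. Suppose that a booster always makes at most $T\le\min\{n^{1/3},Mk\ell/2\}$ calls.

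Divide the examples into $k$ *live sets* of size at least $\lfloor n/k\rfloor$. To *split* a live set $A$, consider the polytope of vectors in $[-1,1]^n$ that are supported on $A$ and orthogonal to all weightings queried so far. A vertex has at most $T$ coordinates in $A$ that differ from $\pm1$. Negating it if necessary, we get a vector $\xi$ in the polytope that equals 1 on at least $(|A|-T)/2$ examples. Replace $A$ by these examples.

We maintain vectors $a_1,\dots,a_M$, initially all equal to $\gamma\mathbf 1$, and classes $\mathcal G_j$, initially empty. The calls are grouped into stages of $M/2$, the last possibly shorter. The stages use the $k$ live sets in cyclic order, and each proceeds as follows.

1. Split the live set, obtaining $\xi$.
2. When arm $j$ is called, add $\pm(a_j-k\gamma\xi)$ to $\mathcal G_j$ and return the earliest-added maximizer in $\mathcal G_j$.
3. After the calls, split the live set again, obtaining $\zeta$. Choose $M/2$ arms that include all those called in this stage. Subtract $k\gamma(\xi-\zeta)$ from their vectors $a_j$, and add it to the other $M/2$.

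When the booster stops, add $\pm a_j$ to $\mathcal G_j$ for every $j$.

The vector $\xi-\zeta$ is nonzero only on examples that leave the live set in that stage. So $a_j=\gamma$ on all live examples, and every entry used is at most $\gamma+2k\gamma\le1$ in absolute value. The average of the $a_j$ remains $\gamma\mathbf 1$. The final family is therefore a flat instance with edge $\gamma$.

Consider a call $(j,w)$. Every vector added to $\mathcal G_j$ after this call differs from one of the two vectors just added by a vector orthogonal to $w$. Hence the answer is also the earliest maximizer in the final class.

Each live set is split at most $2\ell$ times, so it retains at least $\lfloor n/k\rfloor4^{-\ell}-T>0$ examples. Pick one surviving example from each set. Up to sign, every returned vector equals $\gamma(1-k)$ on one of these $k$ examples and $\gamma$ on the others. Every vote therefore sums to zero over them and cannot be consistent. This is a contradiction. □

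### 4.4. Comparing the bounds

**Corollary 1.** *For every metric space, with $S$ as in (1),*

$$c\min\{n^{1/3},S(2\rho)\}\le T^*(\rho)\le C\ln^2(1/\rho)\,S(\rho/24).$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound, take the $I=O(\ln(1/\rho))$ radii $r_i=2^i\rho/24\le2$, $i\ge0$. Let $\nu$ be the average of the uniform distributions on the centers of smallest $r_i$-covers. For $\delta\in[r_i,2r_i]$ we have $1/V(\delta)\le I\,N(r_i)$ and $\psi(\delta/\rho)\le\psi(24r_i/\rho)$. Substitute these into (2). □

In spaces of regular growth the logarithmic gap disappears.

**Corollary 2.** *Suppose that $\nu(B(j,\delta))$ is within constant factors of $\delta^D/M$ for all $j$ and all $\delta\in[\rho/24,2)$. Then, with constants depending on $D$ and on these factors,*

$$T^*(\rho)\asymp Q+\begin{cases}M\rho^{-D}&\text{if }D>1,\\ M\rho^{-D}L^{1-D}&\text{if }2/3<D<1,\\ MQ^{1/3}&\text{if }0\le D<2/3.\end{cases}$$

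*In the last two cases we assume that $\rho L\le1/2$ and that the second term is at most $n^{1/3}$. Watch attains all three bounds, and the stagewise update suffices for $D>1$.*

*Proof.* The integral in (2) has order $M\rho^{-D}\int_{1/24}^{2/\rho}\psi(x)\,x^{-D-1}dx$. This gives the three upper bounds, the first also with $\psi(x)=x$. The upper bound on the mass of a ball gives $N(\delta)=\Omega(M\delta^{-D})$. For the lower bounds, use the term $N(2\rho)$ of Theorem 2 in the first case, $\delta=\rho L$ in the second, and $\delta=1/2$ in the third. □

The first case covers $M$ types of filter, each with $D\ge2$ finely discretized parameters. The case $D=0$ is the unstructured one, where the exponent agrees with the Euclidean rate of (Carmon et al., 2021; Asi et al., 2021).

Theorem 3 applies to every deterministic selection rule, including UCB and the tree-search methods derived from it. On large samples, such rules need $\Omega(M\rho^{-D}\log n)$ calls for $D>1$, and $\Omega(M\rho^{-1}\log n)$ calls for $D<1$. These exceed the second term in Corollary 2 by a logarithmic factor and by a power of $1/\rho$, respectively.

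## 5. Discussion and Conclusions

We have characterized the number of subset searches needed for boosting by the covering numbers of the feature space. Above dimension one, a bandit added to ordinary AdaBoost reduces the cost of the whole run to a constant times that of one exhaustive search plus the size of the vote. The algorithm does not need to know the structure that makes this possible, but it does need randomization.

The results have several limits. They count calls to a black-box base learner, and the hard instances use real-valued classifiers, so they do not bound the running time of methods that inspect a stump learner. The stagewise update costs $O(n)$ per call, whereas the totally corrective update solves a convex program. Logarithmic gaps remain for irregular spaces and at the critical dimensions $2/3$ and $1$. We have not optimized constants or run experiments. A natural next question is whether an update of cost $O(n)$ can achieve (2) in every metric space.
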